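\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[Reinforcement learning and voter models]{When social reinforcement learning does and does not lead to the voter model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A voter adopts an opinion with probability equal to its frequency among their neighbours. We ask what replaces this rule for the Q-learning agents of Banisch and Olbrich, with arbitrary fixed learning and exploration rates in $(0,1)$ and initial Q-values in $(-1,1)$. Although such an agent is not monotone in the feedback they receive, we prove that their long-run response $f(p)$ to a fixed frequency $p\in(0,1)$ satisfies the strict Moore--Shannon inequality $p(1-p)f'(p)>f(p)(1-f(p))$. Q-learners therefore amplify majorities. As a consequence, on sufficiently good expanders with $N$ agents, any opinion density other than $0$, $1/2$ and $1$ is left within $O(N)$ rounds. On regular graphs the voter model retains it for order $N^2$ rounds. We then identify two limits with separated time scales. Long batches with redrawn listeners give a nonlinear voter model, which is linear only on paths and cycles. Initially unanimous communities that rarely interact follow a model of $q$-voter type, with an explicit integer $q\geq2$ determined by the learning rate. This limit is linear exactly when no agent has ties to two outside communities.

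\medskip\noindent
{\sc AMS Subject Classification (MSC2020).} Primary: 91D15 (Social learning), 60K35 (Interacting random processes); Secondary: 91A26 (Rationality and learning in game theory).
\end{abstract}
\maketitle

\section{Introduction}

How likely is someone to adopt an opinion held by a fraction $p$ of their neighbours? Many models of binary opinions begin by postulating an answer. In the voter model~\cite{CS,HL} the answer is $p$. Nonlinear voter models~\cite{CD} allow other functions, such as the switching probability $p^q$ of the $q$-voter model~\cite{CMP}. The choice matters, because an S-shaped response pushes a well-connected population quickly towards consensus~\cite{CERRS,SY,SS}, while under a linear response the density of an opinion only diffuses.

Banisch and Olbrich~\cite{BO} postulate a learning rule instead. Their agents express opinions, are rewarded or punished by a neighbour, and update by Q-learning. They explain the resulting polarisation by comparing Q-values with the expected payoffs of a coordination game. Meylahn and Meylahn~\cite{MM}, whose name `ARLOD' (asymmetric reinforcement learning for opinion dynamics) we use for this model, prove that it reaches consensus on every finite connected network. They also obtain the voter model from a batched version, in which a speaker addresses one neighbour until the two agree. From this they argue that metastable states of the voter model are inherited by the ARLOD model. Other links between reinforcement learning and imitation go through the replicator equation~\cite{BS,Soma}.

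During such a batch the speaker hears only one opinion. We ask what happens when they hear both: \emph{which adoption rule does Q-learning implement, and when is it that of a voter?} At a fixed learning rate the Q-values never stop fluctuating, and they decide which of them is updated next. Hearing more support for an opinion can even make an agent less likely to hold it (\S\ref{sec:response}).

We show that the long-run response is nevertheless strictly S-shaped, for all learning and exploration rates in $(0,1)$ (Theorem~\ref{thm:ms}). It obeys the inequality that Moore and Shannon~\cite{MS} found for relay networks, which extends to monotone Boolean functions~\cite{BES}. To our knowledge this has not been established for Q-learning before. The key observation is that the expected \emph{total time} for which an opinion is held is monotone in the initial Q-values.

The proof yields a potential under which a Q-learner can be compared with a biased voter. We use it to show that, on sufficiently good expanders, the unbatched ARLOD model does not inherit the long-lived states of the voter model at densities other than $1/2$ (Theorem~\ref{thm:exp}). Finally, we determine when the voter model arises under two separations of time scales: long batches with redrawn listeners (Theorem~\ref{thm:batch}) and rare contact between communities (Theorem~\ref{thm:q}). The second derives the $q$-voter model from Q-learning and expresses $q$ in terms of the learning rate.

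\section{Results}

Throughout, the learning rate $\alpha$ and the exploration rate $\epsilon$ are fixed in $(0,1)$, and $\beta=1-\alpha$. Initial Q-values lie in the open interval $(-1,1)$, which covers the initialisation in~\cite{BO,MM}. The constants $c,C>0$ and $\theta\in(0,1)$ may depend on $\alpha$ and $\epsilon$ and may change from line to line.

\subsection{The response of a single agent}

\subsubsection{The ARLOD model}
There are $N\geq2$ agents on a connected graph $G=(V,E)$. Each has Q-values $Q_1,Q_{-1}$, and holds opinion $1$ if $Q_1\geq Q_{-1}$ and opinion $-1$ otherwise. In each round a uniformly chosen speaker addresses a uniformly chosen neighbour, whose opinion $s$ we call the \emph{signal}. The speaker expresses their own opinion with probability $1-\epsilon$ and the other opinion with probability $\epsilon$. If they express $o$, then $Q_o$ is replaced by $\beta Q_o+\alpha os$. Nothing else changes.

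We describe an agent by
\[
z=(u,w)=(Q_1,-Q_{-1})\in Z:=(-1,1)^2,\qquad \chi(z)=\one\{u+w\geq0\},
\]
so that $\chi$ indicates opinion $1$. On receiving the signal $s$ the agent moves to
\begin{equation}\label{eq:update}
\begin{cases}(\beta u+\alpha s,\,w)&\text{with probability }a(z):=\epsilon+(1-2\epsilon)\chi(z),\\
(u,\,\beta w+\alpha s)&\text{with probability }1-a(z).\end{cases}
\end{equation}
We call $H_o(z)=(1-ou)+(1-ow)$ the agent's \emph{doubt} about opinion $o$. They hold $o$ if $H_o<2$ and $-o$ if $H_o>2$.

The number of signals needed to convert a convinced agent turns out to be
\begin{equation}\label{eq:q}
q=q(\alpha):=\min\bigl\{m\geq1:\ \beta^{\lceil m/2\rceil}+\beta^{\lfloor m/2\rfloor}\leq1\bigr\}.
\end{equation}
Always $q\geq2$, with equality exactly when $\alpha\geq1/2$. The learning rate $0.25$ of~\cite{MM} gives $q=5$, and the rate $0.05$ of~\cite{BO} gives $q=28$. Put $\zeta=\beta^{\lceil (q-1)/2\rceil}+\beta^{\lfloor (q-1)/2\rfloor}-1>0$.

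\begin{lemma}[Conversion takes $q$ signals]\label{lem:q}\leavevmode
\begin{enumerate}
\item[(a)] An agent who starts with $H_o<2\zeta$ holds opinion $o$ for as long as they have received at most $q-1$ signals $-o$.
\item[(b)] From any state in $Z$, a run of $q$ signals $o$ applied to alternating coordinates leaves the agent with opinion $o$.
\item[(c)] A run of signals $o$ in which each coordinate is updated at least $k$ times leaves $H_o<4\beta^k$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:q}.

\subsubsection{The response function}\label{sec:response}
Consider one agent whose signals are independent and equal to $1$ with probability $p$. Write $z_t$ for their state after $t$ signals, $\PP_{z,p}$ for the law of this chain started at $z$, and $T_p$ for its transition operator.

\begin{lemma}[The response function exists]\label{lem:f}
There is a real analytic function $f:(0,1)\to(0,1)$ such that, for each compact $I\subset(0,1)$ and constants depending on $I$,
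\begin{equation}\label{eq:forget}
\bigl|\PP_{z,p}(\chi(z_t)=1)-f(p)\bigr|\leq C\theta^t\qquad\text{for all }z\in Z,\ p\in I,\ t\geq0.
\end{equation}
Moreover, $f(1-p)=1-f(p)$ and $cp^q\leq f(p)\leq Cp^q$ for all $p\in(0,1)$.
\end{lemma}
We prove this by coupling in Appendix~\ref{app:f}. We set $f(0)=0$ and $f(1)=1$. A voter would have $f(p)=p$.

The classical Moore--Shannon inequality does not apply directly, because the opinion is not monotone in the signals. Take $\alpha=1/2$ and $z_0=(1/2,0)$, and suppose that the agent does not explore for four rounds. The signals $(-1,1,1,-1)$ lead to $(-5/16,1/2)$ and so to opinion $1$. The larger signals $(1,1,1,-1)$ lead to $(-1/32,0)$ and so to opinion $-1$. For $\epsilon=0.1$ we have $(1-\epsilon)^4>1/2$, so raising the first signal lowers the probability of ending with opinion $1$.

Monotonicity is restored by summing over time. For $r\in(0,1)$ define the potential
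\[
\Phi_r(z)=\sum_{t\geq0}\bigl(\PP_{z,r}(\chi(z_t)=1)-f(r)\bigr).
\]
By Lemma~\ref{lem:f} it is bounded, and it solves the Poisson equation
\begin{equation}\label{eq:poisson}
T_r\Phi_r-\Phi_r=f(r)-\chi.
\end{equation}

\begin{lemma}[The potential is monotone]\label{lem:mono}
The function $\Phi_r(u,w)$ is nondecreasing in $u$ and in $w$.
\end{lemma}
The proof, in Appendix~\ref{app:mono}, represents the expressions of two agents by lattice paths that cannot cross.

\begin{lemma}[Comparison with a biased voter]\label{lem:bias}
Fix $r\in(0,1)$, and put $A=(1-f(r))/(1-r)$ and $B=f(r)/r$. There is a bounded function $g\geq0$ on $Z$ such that, for all $p\in[0,1]$,
\begin{equation}\label{eq:bias}
T_p\Phi_r-\Phi_r=Bp(1-\chi)-A(1-p)\chi+(p-r)g.
\end{equation}
For each compact $I\subset(0,1)$ there is $c>0$ such that $\liminf_{t}t^{-1}\sum_{j<t}\EE_{z,p}\,g(z_j)\geq c$ for all $z\in Z$ and $p\in I$.
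\end{lemma}
The first two terms on the right of \eqref{eq:bias} are the drift of $\chi$ for a voter who copies opinion $1$ at rate $B$ and opinion $-1$ at rate $A$. The lemma is proved in Appendix~\ref{app:bias}. It gives our first main result.

\begin{theorem}[Q-learners amplify majorities]\label{thm:ms}
For all $\alpha,\epsilon\in(0,1)$ and all $p\in(0,1)$,
\begin{equation}\label{eq:ms}
p(1-p)f'(p)>f(p)\bigl(1-f(p)\bigr).
\end{equation}
In particular, $f(p)<p$ on $(0,1/2)$, $f(p)>p$ on $(1/2,1)$, and $f'(1/2)>1$.
\end{theorem}
\begin{proof}
Fix $r$ and let $p\in(r,(1+r)/2]$. Evaluate \eqref{eq:bias} at $z_j$, take expectations under $\PP_{z,p}$, and average over $j<t$. The left side telescopes, so it tends to zero as $t\to\infty$. By Lemmas~\ref{lem:f} and~\ref{lem:bias},
\[
A(1-p)f(p)-Bp\bigl(1-f(p)\bigr)\geq c\,(p-r).
\]
The left side vanishes at $p=r$, where its derivative is $f'(r)-f(r)(1-f(r))/(r(1-r))$. This derivative is therefore at least $c$, which proves \eqref{eq:ms}. Equivalently, $\log\frac{f(p)}{1-f(p)}-\log\frac{p}{1-p}$ has positive derivative. It vanishes at $p=1/2$ by symmetry, and the remaining claims follow.
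\end{proof}

One case can be solved explicitly. If $\epsilon=1/2$, then $u+w$ converges in law to $\alpha\sum_{j\geq0}\beta^j(s_j+s_j')$, where the $s_j,s_j'$ are independent signals. If also $\alpha\geq1/2$, the first non-zero term almost surely determines the sign, so $f(p)=p^2/(p^2+(1-p)^2)$.

\subsection{Loss of the voter model's long-lived states on expanders}

We return to the interacting ARLOD model, without batches. Let $d_i$ be the degree of agent $i$, let $z^i_t$ be their state after round $t$, and put $\pi_i=d_i/(2|E|)$. The density of opinion $1$ is $x_t=\sum_i\pi_i\chi(z^i_t)$. Let $\lambda(G)$ be the largest modulus of an eigenvalue, other than $1$, of the simple random walk on $G$. Write $\tau$ for the time to consensus and $\tau_\eta=\inf\{t:x_t<1/2+\eta\}$.

\begin{theorem}[A lasting majority quickly becomes unanimous]\label{thm:exp}
Let $\eta\in(0,1/4)$. There are $\lambda_0,c,C>0$, depending only on $\alpha,\epsilon,\eta$, such that for every connected $G$ with $\lambda(G)\leq\lambda_0$ and all initial Q-values in $(-1,1)$,
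\begin{equation}\label{eq:exp}
\EE\bigl[(1-x_t)\one\{\tau_\eta>t\}\bigr]\leq Ce^{-ct/N}\qquad\text{for all }t\geq0.
\end{equation}
Consequently $\EE\min(\tau,\tau_\eta)\leq CN\log N$, and
\begin{equation}\label{eq:band}
\PP\bigl(1/2+\eta\leq x_j\leq1-\eta\text{ for all }j\leq t\bigr)\leq Ce^{-ct/N}.
\end{equation}
The same statements hold with the opinions interchanged.
\end{theorem}

The proof is in Appendix~\ref{app:exp}. The hypothesis holds for large complete graphs, where $\lambda=1/(N-1)$. It also holds with high probability for large random $d$-regular graphs of sufficiently large fixed degree, where $\lambda\leq(2\sqrt{d-1}+1)/d$ by~\cite{Fr}. The statement allows the lead to be lost, since the majority may start barely convinced and the minority firmly convinced.

The voter model behaves differently. On a regular graph its density is a martingale with steps of size at most $1/N$. By Doob's inequality, it moves a distance $y$ within $t$ rounds with probability at most $t/(yN)^2$. It thus retains any initial density for order $N$ updates per agent; see~\cite{ABHHQ} for a precise description of these states on random regular graphs. By \eqref{eq:band}, Q-learners on a sufficiently good expander retain a density outside $\{0,1/2,1\}$ for only $O(1)$ updates per agent, whichever Q-values underlie their opinions. In this quantitative sense, the transfer of metastability suggested in~\cite{MM} fails for every $\alpha$ and $\epsilon$. Their theorem about the batched process is not affected.

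\subsection{Relationship to nonlinear voter models}

\subsubsection{Batches with redrawn listeners}
Suppose that in each batch a uniformly chosen agent speaks $b$ times, each time to a newly drawn neighbour. Let $Y^b_t\in\{-1,1\}^N$ be the opinions after $t$ batches. In the \emph{$f$-voter model} $(X_t)$, a uniformly chosen agent $i$ adopts opinion $1$ with probability $f(p_i)$ and opinion $-1$ otherwise, where $p_i$ is the fraction of their neighbours who hold opinion $1$. We start it at $X_0=Y^b_0$.

\begin{theorem}[The batch limit]\label{thm:batch}
Fix a connected graph $G$. The total variation distance between the laws of $(Y^b_j)_{j\leq t}$ and $(X_j)_{j\leq t}$ is at most $Ct\theta^b$, with constants depending only on $\alpha,\epsilon,G$. The $f$-voter model has the same transition probabilities as the voter model if and only if $G$ is a path or a cycle.
\end{theorem}
\begin{proof}
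During a batch only the speaker $i$ updates, so their signals are independent with parameter $p_i$. This parameter takes finitely many values. Given the past and the choice of $i$, the batch therefore ends in opinion $1$ with probability within $C\theta^b$ of $f(p_i)$. For $0<p_i<1$ this is \eqref{eq:forget}. For $p_i\in\{0,1\}$ it follows from Lemma~\ref{lem:q}(b), since any $q$ consecutive alternating updates convert the speaker for the rest of the batch. Coupling the processes one batch at a time gives the bound.

By Theorem~\ref{thm:ms}, $f(p)=p$ exactly when $p\in\{0,1/2,1\}$. These are the only possible values of the $p_i$ if and only if all degrees are at most two.
\end{proof}

A batch with a fixed listener, as in~\cite{MM}, only involves $p\in\{0,1\}$. This is why it does not detect the nonlinearity.

\subsubsection{Communities that rarely interact}
Time scales can also be separated by the network itself. Partition the agents into communities $V_1,\dots,V_K$, each a connected graph on at least two agents, and fix a stochastic matrix $(\omega_{ij})_{i,j\in V}$ of weak ties. In each round the speaker $i$ is uniform on $V$. With probability $1-\delta$ the round is \emph{internal}, and the listener is a uniform neighbour of $i$ in their own community. With probability $\delta$ it is \emph{external}, and the listener is $j$ with probability $\omega_{ij}$. The update \eqref{eq:update} is unchanged.

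Assume that every community is initially unanimous. Let $S_t(k)$ be the opinion that $V_k$ held at the last time, up to round $t$, at which it was unanimous. For $\sigma\in\{-1,1\}^K$ and $i\in V_k$, put
\[
\omega_i(\sigma)=\sum_{l:\,\sigma_l\neq\sigma_k}\ \sum_{j\in V_l}\omega_{ij}.
\]

\begin{theorem}[Communities are $q$-voters]\label{thm:q}
Fix the communities and the weak ties, and let $q$ be given by \eqref{eq:q}. As $\delta\to0$, the process $(S_{\lfloor t\delta^{-q}\rfloor})_{t\geq0}$ converges in distribution, in the Skorokhod topology, to the Markov chain in which community $k$ changes opinion at rate
\begin{equation}\label{eq:rate}
R_k(\sigma)=\sum_{i\in V_k}\kappa_i\,\omega_i(\sigma)^q.
\end{equation}
The constant $\kappa_i\in(0,\infty)$ depends only on $\alpha,\epsilon,N$, the graph of $i$'s community and the position of $i$ in it.

The limit is a weighted voter model, meaning that $R_k(\sigma)=\sum_l c_{kl}\one\{\sigma_l\neq\sigma_k\}$ for some constants $c_{kl}$, if and only if no agent has weak ties to two different outside communities.
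\end{theorem}

The proof is in Appendix~\ref{app:comm}. As an example, let the communities be isomorphic and arranged on a graph, and let every agent divide their weak ties equally among the adjacent communities. Then \eqref{eq:rate} is a constant times the $q$-th power of the fraction of adjacent communities that disagree. This is the noiseless $q$-voter model of~\cite{CMP}. The exploration rate only sets its speed.

\section{Discussion}

No learning and exploration rates in $(0,1)$ give a Q-learner the response of a voter. The S-shape that is assumed in work on majority-like dynamics~\cite{SY,SS} is here a consequence of the learning rule. In our two limits the voter model appears only when the network hides the nonlinearity, either because all degrees are at most two or because each agent hears from at most one outside community.

Theorem~\ref{thm:exp} has two limitations. It concerns expanders, with a non-explicit threshold $\lambda_0$, so it makes no claim about the geometric networks simulated in~\cite{BO,MM}. It also does not exclude a population that keeps returning to a near tie. The inequality $f'(1/2)>1$ suggests that the tied state is unstable, but we have not proved an $O(N\log N)$ bound on the unbatched consensus time from arbitrary initial Q-values, even on the complete graph. A second open question is whether the right side of \eqref{eq:ms} can be doubled, with a weak inequality. The solvable case $\epsilon=1/2$, $\alpha\geq1/2$ shows that no larger factor is possible.

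\section{Methods}

\subsection{Reductions}\label{sec:red}
Exchanging $u$ and $w$ for every agent preserves opinions, doubts and the coordinatewise order. By \eqref{eq:update} it turns the model with exploration rate $\epsilon$ into the model with exploration rate $1-\epsilon$. In the appendices we therefore assume $\epsilon\leq1/2$. All arguments remain valid if the tie $u+w=0$ is resolved as opinion $-1$, so the two opinions may be interchanged.

\subsection{Constructions}\label{sec:con}
Let $\gamma_1,\gamma_2,\dots$ be independent and uniform on $[0,1)$. At step $t$ we update $u$ if $\gamma_t<a(z_{t-1})$, and $w$ otherwise. Whatever the state, $\gamma_t<\epsilon$ \emph{forces} an update of $u$, and $\gamma_t\geq1-\epsilon$ forces an update of $w$. Any prescribed sequence of $k$ coordinates is thus forced with probability $\epsilon^k$.

Independent signals can also be read from two \emph{stacks}, as is customary for bandits~\cite{LS}. Take two independent sequences $(\xi_n)$ and $(\xi_m')$ of signals, independent of $(\gamma_t)$. Use $\xi_n$ for the $n$-th update of $u$ and $\xi'_m$ for the $m$-th update of $w$. Each step reads an unused entry, so the signals in order of time are still independent of each other and of $(\gamma_t)$. If $n_t$ and $m_t=t-n_t$ count the updates of the two coordinates, then
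\begin{equation}\label{eq:stack}
z_t=(U_{n_t},W_{m_t}),\qquad U_n=\beta^nu_0+\alpha\sum_{j=0}^{n-1}\beta^j\xi_{n-j},\qquad W_m=\beta^mw_0+\alpha\sum_{j=0}^{m-1}\beta^j\xi'_{m-j}.
\end{equation}

\subsection{Tools from earlier work}\label{sec:tools}
We use Bernstein's theorem~\cite[Chapter~8]{Tr}: if a function on a compact interval can be approximated uniformly within $C\theta^t$ by a polynomial of degree at most $t$, for every $t$, then it is real analytic. Several of our techniques are adapted from other settings. Non-crossing comparisons like that of Appendix~\ref{app:mono} are used for self-interacting random walks~\cite{HS}. Differentiating a stationary mean through a Poisson equation goes back to~\cite{Sch}. The spectral estimates in Appendix~\ref{app:exp} are standard for voting on expanders~\cite{CERRS,SS}. Treating a rarely contacted group as one individual is the idea of the low-migration limit in population genetics~\cite{Sl}.

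\begin{thebibliography}{99}
\bibitem{CS} P. Clifford and A. Sudbury, ``A model for spatial conflict,'' \emph{Biometrika}, vol.~60, 1973.
\bibitem{HL} R. A. Holley and T. M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' \emph{Ann. Probab.}, vol.~3, 1975.
\bibitem{CD} J. T. Cox and R. Durrett, ``Nonlinear voter models,'' in \emph{Random Walks, Brownian Motion, and Interacting Particle Systems}, Birkh\"auser, 1991.
\bibitem{CMP} C. Castellano, M. A. Mu\~noz and R. Pastor-Satorras, ``Nonlinear $q$-voter model,'' \emph{Phys. Rev. E}, vol.~80, 2009. arXiv:0907.1775.
\bibitem{CERRS} C. Cooper, R. Els\"asser, T. Radzik, N. Rivera and T. Shiraga, ``Fast consensus for voting on general expander graphs,'' in \emph{Proc. DISC}, 2015.
\bibitem{SY} G. Schoenebeck and F.-Y. Yu, ``Consensus of interacting particle systems on Erd\H{o}s--R\'enyi graphs,'' in \emph{Proc. SODA}, 2018.
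\bibitem{SS} N. Shimizu and T. Shiraga, ``Quasi-majority functional voting on expander graphs,'' arXiv:2002.07411, 2020.
\bibitem{BO} S. Banisch and E. Olbrich, ``Opinion polarization by learning from social feedback,'' \emph{J. Math. Sociol.}, vol.~43, 2019. arXiv:1704.02890.
\bibitem{MM} B. V. Meylahn and J. M. Meylahn, ``How social reinforcement learning can lead to metastable polarisation and the voter model,'' arXiv:2406.07993, 2024.
\bibitem{BS} T. B\"orgers and R. Sarin, ``Learning through reinforcement and replicator dynamics,'' \emph{J. Econ. Theory}, vol.~77, 1997.
\bibitem{Soma} K. Soma, Y. Bouteiller, H. Hamann and G. Beltrame, ``The hive mind is a single reinforcement learning agent,'' arXiv:2410.17517, 2024.
\bibitem{MS} E. F. Moore and C. E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, 1956.
\bibitem{BES} Z. W. Birnbaum, J. D. Esary and S. C. Saunders, ``Multi-component systems and structures and their reliability,'' \emph{Technometrics}, vol.~3, 1961.
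\bibitem{Fr} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.
\bibitem{ABHHQ} L. Avena, R. Baldasso, R. S. Hazra, F. den Hollander and M. Quattropani, ``Discordant edges for the voter model on regular random graphs,'' \emph{ALEA}, vol.~21, 2024.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{Tr} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{HS} M. Holmes and T. S. Salisbury, ``A combinatorial result with applications to self-interacting random walks,'' \emph{J. Combin. Theory Ser. A}, vol.~119, 2012.
\bibitem{Sch} P. J. Schweitzer, ``Perturbation theory and finite Markov chains,'' \emph{J. Appl. Probab.}, vol.~5, 1968.
\bibitem{Sl} M. Slatkin, ``Fixation probabilities and fixation times in a subdivided population,'' \emph{Evolution}, vol.~35, 1981.
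\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:q}}\label{app:q}
\begin{proof}
Both summands of $H_o$ lie in $(0,2)$. A signal $o$ maps the updated summand $y$ to $\beta y$, and a signal $-o$ maps it to $2-\beta(2-y)$. The first rule gives (c). It also gives (b), because the run leaves $H_o<2(\beta^{\lceil q/2\rceil}+\beta^{\lfloor q/2\rfloor})\leq2$.

Both maps are increasing, and $\beta y\leq y$. Hence a summand that starts at $y$ and has received $i$ signals $-o$ is at most $2-\beta^i(2-y)\leq y+2(1-\beta^i)$. If $i+j\leq q-1$, convexity gives $\beta^i+\beta^j\geq1+\zeta$. In (a) the doubt therefore stays below $2\zeta+4-2(1+\zeta)=2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:f}}\label{app:f}
\begin{proof}
In Steps 1 and 2 all constants are uniform in $p\in I$.

\textbf{Step 1: near ties are unlikely.} Start a reference agent at $(0,0)$. In the notation of \eqref{eq:stack}, call time $t$ \emph{bad} if
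\[
|U_{n_t}+W_{m_t}|\leq\beta^{n_t}+\beta^{m_t}.
\]
Let $F_k$ be the event that each of the first $k$ steps is forced. We claim that
\begin{equation}\label{eq:bad}
\PP(t\text{ is bad}\mid F_k)\leq C\theta^t\qquad\text{for all }k,t.
\end{equation}

Choose integers $D,D_0\geq1$ with $\beta^D\leq1/3$ and $4\beta^{D_0}<\alpha$. For deterministic $n,m\geq D_0$, put $\ell=\lfloor(\min(n,m)-D_0)/D\rfloor$. Condition on all stack entries except $\xi_{n-jD}$, $0\leq j<\ell$. Two choices of these $\ell$ entries that first differ at index $j$ give values of $U_n$ at distance at least
\[
2\alpha\beta^{jD}\Bigl(1-\sum_{i\geq1}3^{-i}\Bigr)\geq\alpha\beta^{\ell D}>4\beta^{\min(n,m)}.
\]
So at most one choice satisfies $|U_n+W_m|\leq\beta^n+\beta^m$, and this event has probability at most $\max(p,1-p)^\ell\leq C\theta^{\min(n,m)}$.

Conditioning on $F_k$ does not affect the stacks. The $\gamma_j$ remain independent, and each forces a given coordinate with probability at least $\epsilon$. By Hoeffding's inequality, $\min(n_t,m_t)\geq\epsilon t/2$ except with probability at most $2e^{-\epsilon^2t/2}$. A union bound over the at most $t+1$ pairs with $n+m=t$ and $\min(n,m)\geq\epsilon t/2$ proves \eqref{eq:bad}.

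\textbf{Step 2: coupling.} Drive agents from all starting points in $Z$ with the same $\gamma_t$ and the same signal at time $t$ as the reference agent. If an agent has updated the same coordinates as the reference up to time $t$, their values of $u+w$ differ by less than $\beta^{n_t}+\beta^{m_t}$. If $t$ is not bad, they then hold the same opinion under either tie rule, and so update the same coordinate at the next step.

Fix $k\geq1$ so that the sum of \eqref{eq:bad} over $t\geq k$ is at most $1/2$. Define the stopping time $\rho$ to be $k$ if $F_k$ fails, and the first bad time $t\geq k$ otherwise. On $\{\rho=\infty\}$ all agents hold the same opinion at every time $t\geq k$. We have $\PP(\rho=\infty)\geq(2\epsilon)^k/2$ and $\PP(\rho=t)\leq C\theta^t$. For small $c>0$, the expectation $\EE[e^{c\rho};\rho<\infty]$ is therefore bounded by a constant smaller than one.

Whenever $\rho<\infty$, begin a new attempt at time $\rho$ with a new reference agent at $(0,0)$. The attempts are independent and identically distributed. Summing a geometric series shows that the total duration of the failed attempts has an exponential moment. Thus
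\[
\sup_{z,z'\in Z}\bigl|\PP_{z,p}(\chi(z_t)=1)-\PP_{z',p}(\chi(z_t)=1)\bigr|\leq C\theta^t.
\]
By the Markov property, the probability of opinion $1$ at any later time is an average of these time-$t$ probabilities. This gives a limit $f(p)$ satisfying \eqref{eq:forget}.

The coupling also shows that $f$ is the same for both tie rules, so relabelling the opinions gives $f(1-p)=1-f(p)$. Since $\PP_{z,p}(\chi(z_t)=1)$ is a polynomial in $p$ of degree at most $t$, Bernstein's theorem (\S\ref{sec:tools}) shows that $f$ is analytic.

\textbf{Step 3: behaviour near zero.} Lemma~\ref{lem:q}(b) gives $f(p)\geq(\epsilon p)^q$. By symmetry, $0<f<1$.

For the upper bound we may assume $p\leq1/2$. Choose $k$ with $4\beta^k\leq2\zeta$, and divide time, backwards from $t$, into blocks of length $2k$. Call a block a \emph{reset} if all its signals are $-1$ and its coordinates are forced to alternate. Blocks are resets independently, with probability at least $c_0=(\epsilon/2)^{2k}$. Suppose that exactly $j$ blocks follow the last reset. By Lemma~\ref{lem:q}(a,c), opinion $1$ at time $t$ requires at least $q$ signals $1$ in these blocks. We take a union bound over the positions of $q$ such signals, which meet at most $q$ blocks. The probability that there is no reset vanishes as $t\to\infty$, so
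\[
f(p)\leq p^q\sum_{j\geq1}\binom{2kj}{q}(1-c_0)^{\max(j-q,0)}\leq Cp^q.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}
\begin{proof}
Let $z\leq\hat z$ coordinatewise. If $\epsilon=1/2$, every step is forced. Using common signals and common $\gamma_t$ then keeps $z_t\leq\hat z_t$ for all $t$, and the claim follows.

If $\epsilon<1/2$, give both agents the same stacks and the same $\gamma_t$. By \eqref{eq:stack}, $U_n\leq\hat U_n$ and $W_m\leq\hat W_m$ for all $n,m$. We show by induction that $n_t\leq\hat n_t$. Both are zero at $t=0$.

\textbf{Case 1.} If $n_t<\hat n_t$, then $n_{t+1}\leq n_t+1\leq\hat n_{t+1}$.

\textbf{Case 2.} If $n_t=\hat n_t$, then also $m_t=\hat m_t$. Hence $z_t\leq\hat z_t$ and $a(z_t)\leq a(\hat z_t)$. If the first agent now updates $u$, so does the second.

This completes the induction. On the other hand, \eqref{eq:update} gives
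\[
\EE_{z,r}\,n_t=\epsilon t+(1-2\epsilon)\sum_{j<t}\PP_{z,r}(\chi(z_j)=1).
\]
Since $1-2\epsilon>0$, every partial sum of the series for $\Phi_r(z)$ is at most the corresponding partial sum for $\Phi_r(\hat z)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
\begin{proof}
Write $\Phi=\Phi_r$, and put $\Delta_+=T_1\Phi-\Phi$ and $\Delta_-=\Phi-T_0\Phi$. A signal $1$ raises the updated coordinate and a signal $-1$ lowers it, so $\Delta_\pm\geq0$ by Lemma~\ref{lem:mono}. We have
\[
T_p\Phi-\Phi=p\Delta_+-(1-p)\Delta_-.
\]
Taking $p=r$ and using \eqref{eq:poisson} gives
\begin{equation}\label{eq:delta}
\Delta_-=A+\frac{r}{1-r}\Delta_+\quad\text{if }\chi=1,\qquad
\Delta_+=B+\frac{1-r}{r}\Delta_-\quad\text{if }\chi=0.
\end{equation}
Substituting back yields \eqref{eq:bias} with $g=\chi\Delta_+/(1-r)+(1-\chi)\Delta_-/r$.

For the lower bound, put $H=H_1=2-u-w$ and $\Psi=\sup_Z\Phi-\Phi$. A state with small enough $H$ dominates any given point of the open square $Z$. Lemma~\ref{lem:mono} therefore implies
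\begin{equation}\label{eq:corner}
\sup\{\Psi(z):z\in Z,\ H(z)\leq h\}\to0\qquad\text{as }h\to0.
\end{equation}
Choose $k$ such that $4\beta^k\leq2\zeta$ and such that $H\leq4\beta^k$ implies $\Psi\leq A/2$. From an arbitrary state, consider the following sequence of updates.

First apply $2k$ signals $1$ to alternating coordinates. Now $H<2\zeta$, so $\chi=1$, and $\Delta_-\geq A$ by \eqref{eq:delta}. Hence a signal $-1$ applied to a suitable coordinate lowers $\Phi$ by at least $A$. Apply it, so that $\Psi\geq A$. Then apply another $2k$ signals $1$ to alternating coordinates, after which $\Psi\leq A/2$.

One of these last $2k$ steps raises $\Phi$ by at least $A/(4k)$. Just before that step the agent holds opinion $1$, by Lemma~\ref{lem:q}(a) and $q\geq2$. In that state $g\geq\Delta_+\geq\epsilon A/(4k)$, since updating the other coordinate with a signal $1$ would not lower $\Phi$. The whole sequence has probability at least $(\epsilon\min(p,1-p))^{4k+1}$. Thus $\sum_{j=0}^{4k}\EE_{z,p}\,g(z_j)$ is bounded below by a positive constant, uniformly in $z\in Z$ and $p\in I$. Applying the Markov property to consecutive blocks of $4k+1$ steps finishes the proof.
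\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
\begin{proof}
Take $r=(1+\eta)/2$ and keep the notation of Appendix~\ref{app:bias}. Theorem~\ref{thm:ms} gives $A<1<B$.

\textbf{Step 1: one agent.} By \eqref{eq:corner} there is $h\in(0,2)$ such that $H\leq h$ implies $\Psi\leq(1-r)(1-A)$. Put $\widetilde\Psi=\Psi\one\{H>h\}$ and $M=B+\sup_Z\Psi$. We claim that for all $p\in[0,1]$,
\begin{equation}\label{eq:one}
T_p\widetilde\Psi-\widetilde\Psi\leq(1-p)\chi-Bp(1-\chi)+M\one\{p<r\}.
\end{equation}
For $p<r$ this follows from the choice of $M$. Let $p\geq r$. If $H>h$, the left side is at most $T_p\Psi-\Psi$, and \eqref{eq:bias} applies. If $H\leq h$, then $\chi=1$ and $\widetilde\Psi=T_1\widetilde\Psi=0$. Since $\Delta_+\leq\Psi$, equation \eqref{eq:delta} gives
\[
T_0\widetilde\Psi\leq\Psi+\Delta_-\leq A+\frac{\Psi}{1-r}\leq1.
\]
This proves \eqref{eq:one}. Each coordinate is updated with probability at least $\epsilon$, so we also have
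\begin{equation}\label{eq:H}
T_pH-H\leq-\alpha\epsilon H+2\alpha(1-p).
\end{equation}

\textbf{Step 2: the network.} Consider a configuration of density $x\geq1/2+\eta$, and assume $\lambda=\lambda(G)\leq1/2$. Write $\chi_i=\chi(z^i)$. Let $P$ be the transition matrix of the random walk, so that $p_i=(P\chi)_i$ is the probability that agent $i$, if chosen, receives the signal $1$. The matrix $P$ is self-adjoint on $L^2(\pi)$ and has norm $\lambda$ on functions of mean zero. Hence $\sum_i\pi_ip_i=x$, and
\begin{gather*}
\sum_i\pi_i(1-p_i)\chi_i=\sum_i\pi_ip_i(1-\chi_i)=x-\langle\chi,P\chi\rangle_\pi\geq(1-\lambda)x(1-x)\geq\frac{1-x}{4},\\
\sum_{i:\,p_i<r}\pi_i\leq\frac{4}{\eta^2}\sum_i\pi_i(p_i-x)^2\leq\frac{4\lambda^2}{\eta^2}(1-x).
\end{gather*}

For $\nu>0$ define $L_t=\sum_i\pi_i\bigl(\widetilde\Psi(z^i_t)+\nu H(z^i_t)\bigr)$, and let $\mathcal F_t$ be the history up to round $t$. On $\{\tau_\eta>t\}$, inequalities \eqref{eq:one} and \eqref{eq:H} give
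\[
N\,\EE[L_{t+1}-L_t\mid\mathcal F_t]\leq\Bigl(-\frac{B-1}{4}+\frac{4M\lambda^2}{\eta^2}+2\alpha\nu\Bigr)(1-x_t)-\alpha\epsilon\nu\sum_i\pi_iH(z^i_t).
\]
Choose $\lambda_0\leq1/2$ and $\nu$ so small that the bracket is negative. Since $\widetilde\Psi\leq MH/h$, the right side is then at most $-cL_t$. By induction,
\[
\EE\bigl[L_t\one\{\tau_\eta>t\}\bigr]\leq(M+4\nu)e^{-ct/N}.
\]
Agents with opinion $-1$ have $H\geq2$, so $L_t\geq2\nu(1-x_t)$. This proves \eqref{eq:exp}, and \eqref{eq:band} follows by Markov's inequality.

Before consensus, $1-x_t\geq\min_i\pi_i\geq N^{-2}$. Thus $\PP(\min(\tau,\tau_\eta)>t)\leq\min(1,CN^2e^{-ct/N})$, and summing over $t$ gives the bound on the expectation. The opinions may be interchanged by \S\ref{sec:red}.
\end{proof}

\section{Proof of Theorem~\ref{thm:q}}\label{app:comm}
\begin{proof}
Here constants may depend on the communities. In a community that is unanimous on $o$, `doubt' means $H_o$.

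\textbf{Step 1: internal rounds.} Suppose that all rounds are internal. A unanimous community then stays unanimous, and the doubts of its members do not increase. Any opinion present in a community can take it over within $qN$ rounds, with probability bounded below uniformly in the Q-values. To see this, convert the members one at a time along a spanning tree, using Lemma~\ref{lem:q}(b). These two observations are essentially Lemmas~1 and~2 of~\cite{MM}.

In each round, a given coordinate of a given agent is forced with probability $\epsilon/N$. Together with Lemma~\ref{lem:q}(c), this gives the following, uniformly in the starting state. After $n$ internal rounds, with probability at least $1-Ce^{-cn}$, all communities are unanimous and all doubts are at most $Ce^{-cn}$.

\textbf{Step 2: the constants $\kappa_i$.} Let $i$ belong to a community that is unanimous on $o$, with all doubts at most $\varrho<2\zeta$. For $\ell=(\ell_1,\dots,\ell_{q-1})\in\{0,1,\dots\}^{q-1}$, consider the following experiment. Agent $i$ receives $q$ signals $-o$, separated by $\ell_1,\dots,\ell_{q-1}$ internal rounds, and all later rounds are internal. Let $v_i(\ell)$ be the probability that the community ends unanimous on $-o$. It depends on the initial Q-values.

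We first show that $v_i(\ell)$ converges as $\varrho\to0$, uniformly in those Q-values, to a limit $v_i^0(\ell)$ that does not depend on $o$. Use the same randomness to run a comparison process in which all initial doubts are zero and the tie $H_o=2$ is resolved as $-o$. While the two processes make the same updates, each true doubt exceeds its counterpart by an amount in $(0,\varrho]$. In a fixed number of rounds the comparison doubts can take only finitely many values. Hence, for every $n$ and all sufficiently small $\varrho$, the two processes have identical opinions until $n$ rounds after the last of the $q$ signals. By Step 1, the probability of unanimity on $-o$ at that time is within $Ce^{-cn}$ of $v_i(\ell)$. This proves convergence. The limit does not depend on $o$, because relabelling the opinions exchanges the comparison processes for $o$ and $-o$.

Next, choose $k$ with $4\beta^k\leq2\zeta$. By Lemma~\ref{lem:q}(a), nobody in the community changes opinion before the $q$-th signal. Suppose that each coordinate of $i$ is forced $k$ times during one of the gaps. Then $i$'s doubt is again below $2\zeta$ and at most $q-1$ contrary signals remain, so nobody ever changes opinion. Therefore
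\begin{equation}\label{eq:dom}
v_i(\ell)\leq Ce^{-c\max_j\ell_j}.
\end{equation}
Finally, $v_i^0(0,\dots,0)>0$ by Lemma~\ref{lem:q}(b) and Step 1. Thus
\[
\kappa_i:=N^{-q}\sum_\ell v_i^0(\ell)\in(0,\infty).
\]

\textbf{Step 3: convergence.} Put $n=\lceil\log^2(1/\delta)\rceil$. Then $e^{-cn}$ is smaller than any power of $\delta$, while $n^q\delta\to0$. Call a state \emph{settled} if all communities are unanimous and all doubts are at most the bound $Ce^{-cn}$ of Step 1. With probability tending to one, the first $n$ rounds are internal and end in a settled state.

Divide the remaining time into \emph{cycles}. A cycle waits for an external round and then continues until $n$ consecutive internal rounds have occurred. The cycle lengths are independent and identically distributed, with mean $(1+o(1))/\delta$ and variance $O(\delta^{-2})$. Consider a cycle that starts in a settled state with community opinions $\sigma$. Conditioning on which rounds are external and using Step 1, we see that it ends unsettled with probability at most $Ce^{-cn}$. It contains more than $q$ external rounds with probability at most $(n\delta)^q=o(\delta^{q-1})$.

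Suppose that it contains at most $q$ external rounds. By Lemma~\ref{lem:q}(a), the first agent to change opinion must have received $q$ contrary signals, all of them external. A change therefore requires exactly $q$ external rounds, all with the same speaker $i$ and with listeners who disagree with $i$. In that case only the entry of $S$ for $i$'s community can change, and it changes at most once.

The probability of exactly $q$ external rounds with gaps $\ell_1,\dots,\ell_{q-1}<n$ is
\[
\delta^{q-1}(1-\delta)^{n+\sum_j\ell_j}=\delta^{q-1}(1+o(1)),
\]
uniformly in the gaps. The speakers and listeners are as required with probability $(\omega_i(\sigma)/N)^q$. The community has then changed opinion by the end of the cycle with probability $v_i(\ell)+O(e^{-cn})$. Sum over $i\in V_k$ and over the $n^{q-1}$ gap vectors, using \eqref{eq:dom} and dominated convergence. The cycle changes the opinion of community $k$ with probability
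\[
\delta^{q-1}\bigl(R_k(\sigma)+o(1)\bigr),
\]
uniformly over settled starting states.

For any fixed $t$ we can therefore couple the first $t\delta^{1-q}$ cycles, with failure probability $o(1)$, to the Markov chain whose one-step flip probabilities are $\delta^{q-1}R_k(\sigma)$. Sped up by $\delta^{1-q}$, that chain converges to the chain with rates \eqref{eq:rate}. By Kolmogorov's inequality and $q\geq2$, cycle $j$ ends at round $j/\delta+o(\delta^{-q})$ in probability, uniformly in $j\leq t\delta^{1-q}$. This proves the convergence.

\textbf{Step 4: linearity.} If every agent has ties to at most one outside community, each term of \eqref{eq:rate} is a constant multiple of a single indicator $\one\{\sigma_l\neq\sigma_k\}$. Conversely, suppose that some $i\in V_k$ has ties to two outside communities $V_l$ and $V_{l'}$. For $y,y'\geq0$ we have $(y+y')^q\geq y^q+(y')^q$, strictly when both are positive. The rate $R_k$ when exactly $V_l$ and $V_{l'}$ disagree with $V_k$ thus exceeds the sum of the rates when each of them disagrees alone. This cannot happen in a weighted voter model.
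\end{proof}

\end{document}
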